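\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathsf W}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{Minimax optimality of Flow Matching for heavy-tailed targets\\ in Wasserstein distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{center}
\begin{minipage}{0.8\textwidth}
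Kunkel and Trabs showed that Flow Matching estimates compactly supported Besov densities at the optimal Wasserstein $1$ rate, up to logarithms. We replace compact support by a bound on one moment, of order $q$, and treat the Wasserstein distance of every order $r<q$. For $r=1$ and for all $r\ge2$ we determine the minimax rate and show that Flow Matching with the usual Gaussian latent distribution attains it. The rate has a new regime, with exponent $(1+\alpha/r)/(d+\alpha+\alpha d/q)$, in which the smoothness $\alpha$, the dimension $d$ and the tails interact. Outside an explicit set of critical parameters, the upper and lower bounds agree up to constants. The density may vanish anywhere, and networks of polynomial size suffice. The main tool is a multiscale transport inequality that needs no lower bound on either density.
\end{minipage}
\end{center}
\textbf{Keywords:} Flow Matching, heavy tails, kernel density estimator, minimax rate, Wasserstein distance\\
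\textbf{MSC 2020:} 62G07, 62C20, 49Q22, 68T07

\section{Introduction}

A generative model uses $n$ observations from an unknown law $\PP^*$ on $\R^d$ to build a map that turns noise into new samples. In Flow Matching \citep{lipman}, this map is the time-one flow $\hat\psi_1$ of a neural vector field fitted by least squares, and the noise is $Z\sim\mathcal N(0,I_d)$.

\citet{kt} observed that the unconstrained minimizer of the empirical objective generates a Gaussian kernel density estimator (KDE). Its bandwidth is the terminal noise level $\smin$. Their main result, Theorem~3.7, states that
\begin{equation}\label{eq:kt}
\E\big[\W_1(\PP^*,\PP^{\hat\psi_1(Z)})\big]\lesssim n^{-\frac{1+\alpha}{2\alpha+d}}\log^2 n
\end{equation}
if $d\ge2$, the target has a density in $B^\alpha_{1,\infty}$ with $\alpha\le1$ on the cube $[-1,1]^d$, and the networks have exponentially many weights. For unbounded support they indicate the slower rate $n^{-(1+\alpha)/(2\alpha+2+d)}$, which requires a moment of order $d+4$. They also note that their analysis of the KDE does not extend to $\W_2$.

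In this paper we remove both restrictions. We assume the same smoothness on all of $\R^d$ and a bounded moment of order $q$. For every $1\le r<q$ we prove that Flow Matching converges in $\W_r$ at the rate $n^{-\gamma}$, where
\begin{equation}\label{eq:intro}
\gamma=\min\Big\{\frac{1+\alpha/r}{d+\alpha\max\{2/r,\,1+d/q\}},\ \frac1{2r},\ \frac1r-\frac1q\Big\}.
\end{equation}
Logarithmic factors occur only at critical parameters. If $r=1$ or $r\ge2$, no estimator has a better rate. Thus a Gaussian latent distribution costs nothing in the rate, however heavy the tails of the target are.

For $r=1$ and $d\ge3$, the result gives \eqref{eq:kt} without the logarithm as soon as $q>d$, and it shows that the exponent in \eqref{eq:kt} is unattainable for $q<d$. For $r>1$, it also covers smoothness beyond one, for example all $\alpha<2$ in $\W_2$. One zone remains open. For $1<r<2$ and sufficiently light tails, we prove that \eqref{eq:intro} is the exact exponent of the Gaussian KDE, but we do not determine the minimax rate.

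The difficulty for $r>1$ is that $\W_r$ is not a norm, so errors at different scales cannot simply be added. The usual substitute writes the error as $\dv F$ and bounds $\W_r^r$ by $\int|F|^r(p^*)^{1-r}$. This fails in the tails and at gaps in the support. Our remedy is to borrow some mass from the two measures at each scale, spread it over the region where the flux has to pass, and return it afterwards. Smoothness of $p^*$ makes this cheap. It therefore enters the stochastic error as well as the bias.

\paragraph{Related work}
Most nearly minimax Wasserstein bounds for flow-based models restrict the shape of the target. \citet{fukumizu} and \citet{gaojiao} consider densities on a cube that are bounded away from zero. The latter obtain the optimal $\W_2$ rate up to logarithms for every H\"older smoothness of at least one, with networks of polynomial size. \citet{sal} treat deterministic and stochastic diffusion samplers in $\W_1$ for smooth perturbations of strongly log-concave laws, and \citet{kunkel} studies Flow Matching for related classes. These targets are sub-Gaussian. The bounds of \citet{cbb} hold in every $\W_r$ without a density, and \citet{anand} obtain $n^{-1/d}$ on the cube for networks trained by gradient descent. Neither rate improves with smoothness. \citet{yu} study diffusion models for smooth heavy-tailed targets, with sampling guarantees in total variation.

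The closest statistical results are due to \citet{nwb}. On the cube, they found the exponents $(1+\alpha/r)/(d+\alpha)$ and $1/(2r)$ for densities that may vanish. They attained them with histograms for H\"older smoothness below one and $r\ge2$. These are the cases $q=\infty$, $r\ge2$ of \eqref{eq:intro}. Sharp $\W_1$ rates on the cube are given by \citet{park}. Under a moment condition without smoothness, the rates go back to \citet{dereich}, \citet{fg} and \citet{singh}. They correspond to $\alpha=0$. For $L_p$ losses, the interplay of smoothness and tails was studied by \citet{gl}. To our knowledge, the Wasserstein rate under both a smoothness and a moment condition was not known, for any estimator.

\paragraph{Outline}
Section~\ref{sec:fm} recalls empirical Flow Matching. Section~\ref{sec:rates} states the transport inequality, the rate for the KDE, the main theorem and the lower bounds. Section~\ref{sec:proofs} contains the proofs.

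\subsection{Some notations}
We identify a density with its law and write $\PP_n$ for the empirical measure. The Euclidean norm is $|\cdot|$, and $B(x,h)$ is the closed ball. We denote the uniform density on a ball $B$ by $u_B$, and put $u_h=u_{B(0,h)}$. The standard Gaussian density is $\varphi$, and $K_h=h^{-d}K(\cdot/h)$ for a kernel $K$. Divergences are meant in the sense of distributions.

For finite measures of equal mass let $\mathsf T_r(\mu,\nu)=\inf_\pi\int|x-y|^r\dd\pi$, where $\pi$ ranges over their couplings. This cost is positively homogeneous and countably subadditive in the pair $(\mu,\nu)$. For probability measures, $\W_r=\mathsf T_r^{1/r}$.

Put $\Delta_yf=f(\cdot+y)-f$. For $\alpha\in(0,2]$, $q\in(1,\infty]$ and $\Lambda\ge1$, the class $\mathcal P=\mathcal P(\alpha,q,\Lambda)$ consists of all probability densities $p^*$ on $\R^d$ with
\[
\|\Delta_y^{\lceil\alpha\rceil}p^*\|_1\le\Lambda|y|^\alpha\quad\text{for all }y\in\R^d,\qquad\Big(\int|x|^qp^*(x)\dd x\Big)^{1/q}\le\Lambda .
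\]
For $q=\infty$ the second condition means that the support lies in $B(0,\Lambda)$. This case contains the class of \citet{kt}, after enlarging $\Lambda$.\footnote{They take differences only inside the cube. Cut the cube into slabs of width $t\le1$ parallel to a face. The absolute differences between the masses of successive slabs add up to at most $\Lambda t^\alpha$, and some slab has mass at most $t$. So the slab at the face has mass at most $(\Lambda+1)t^\alpha$, which controls the extension by zero.} The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,r,\alpha,q,\Lambda$ and the kernel.

\section{Empirical Flow Matching}\label{sec:fm}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $p^*$. Fix $\smin\in(0,1)$ and put $\sigma_t=1-(1-\smin)t$. The empirical objective of a field $v\colon[0,1]\times\R^d\to\R^d$ is
\[
\tilde\Psi(v)=\int_0^1\frac1n\sum_{i=1}^n\E_Z\big|v_t(tX_i+\sigma_tZ)-X_i+(1-\smin)Z\big|^2\dd t .
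\]
Let $\bar X_t(x)$ and $\Sigma_t(x)$ be the mean and covariance of the law that gives $X_i$ a weight proportional to $\varphi_{\sigma_t}(x-tX_i)$. Define
\begin{equation}\label{eq:vn}
p^n_t(x)=\frac1n\sum_{i=1}^n\varphi_{\sigma_t}(x-tX_i),\qquad v^n_t(x)=\frac{\bar X_t(x)-(1-\smin)x}{\sigma_t}.
\end{equation}
The flow of a field $v$ solves $\frac{\mathrm d}{\mathrm dt}\psi_t(z)=v_t(\psi_t(z))$ with $\psi_0(z)=z$. We use two facts from \citet{lipman} and \citet[Section~2]{kt}. First, the flow $\psi^n$ of $v^n$ satisfies $\psi^n_t(Z)\sim p^n_t$. In particular, $\psi^n_1(Z)$ follows the KDE $\varphi_{\smin}*\PP_n$. Second, $v^n$ is the regression function of the least squares problem, so that
\begin{equation}\label{eq:excess}
\tilde\Psi(v)-\tilde\Psi(v^n)=\mathcal E(v)\coloneqq\int_0^1\mathcal E_t(v)\dd t,\qquad\mathcal E_t(v)\coloneqq\int|v_t-v^n_t|^2p^n_t\dd x .
\end{equation}
Given a class $\mathcal N$ of fields and a tolerance $\varepsilon>0$, let $\hat v\in\mathcal N$ be any measurable choice with
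\begin{equation}\label{eq:erm}
\tilde\Psi(\hat v)\le\inf_{v\in\mathcal N}\tilde\Psi(v)+\varepsilon,
\end{equation}
and let $\hat\psi$ be its flow. The Flow Matching estimator is the law $\PP^{\hat\psi_1(Z)}$ of $\hat\psi_1(Z)$ given the data.

\section{Rate of convergence}\label{sec:rates}

\begin{assumption}\label{ass}
We have $d\ge1$ and $1\le r<q\le\infty$. Either $0<\alpha\le1$, or $1<\alpha\le2$ and $\alpha<r$.
\end{assumption}

Put $\beta=q/(q+d)$, with $\beta=1$ if $q=\infty$, and $\theta=\min\{\beta,r/2\}$. We choose
\begin{equation}\label{eq:sigma}
\smin=n^{-\frac1{d+\alpha/\theta}} .
\end{equation}
The exponent in \eqref{eq:intro} is $\gamma=\min\{\gamma_1,\gamma_2,\gamma_3\}$, where
\[
\gamma_1=\frac{1+\alpha/r}{d+\alpha/\theta},\qquad\gamma_2=\frac1{2r},\qquad\gamma_3=\frac1r-\frac1q .
\]
We call the parameters \emph{critical} if this minimum is attained more than once, or if $q<\infty$ and $\beta\in\{1/2,r/2\}$. Set $\ell_n=\log^2n$ for critical parameters and $\ell_n=1$ otherwise.

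Our analysis starts from a deterministic inequality, which splits $\W_r$ into contributions from different scales.

\begin{theorem}\label{thm:transport}
Let $r\ge1$ and let $\mu,\nu$ be probability densities on $\R^d$ with finite $r$-th moments. Suppose that $h_j>0$ and $f_j\colon\R^d\to\R^d$, $j\ge0$, satisfy $\sum_jh_j\|f_j\|_1<\infty$ and
\[
\mu-\nu=\sum_jh_j\dv f_j,\qquad|f_j|\le C_0\,u_{h_j}*(\mu+\nu)
\]
for some $C_0\ge1$. Then there is $C=C(r,C_0)$ such that, for all weights $w_j\in[0,1]$,
\begin{equation}\label{eq:transport}
\W_r(\mu,\nu)\le C\sum_j\bigg(w_j\W_r^r(\nu,u_{h_j}*\nu)+h_j^r\int|f_j|\min\Big\{1,\frac{|f_j|}{w_j\,u_{h_j}*\nu}\Big\}^{r-1}\dd x\bigg)^{1/r}.
\end{equation}
The minimum is read as $1$ where the denominator vanishes.
\end{theorem}

With $w_j=0$, the bound is linear in $|f_j|$ inside the bracket, like the dyadic bounds of \citet{dereich} and \citet{fg}. With $w_j=1$, the integral resembles the weighted negative Sobolev bounds of \citet{peyre} and \citet{ledoux}. We use weights in between.

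\subsection{Rate of convergence of the KDE in Wasserstein distance}

\begin{theorem}\label{thm:kde}
Grant Assumption~\ref{ass}. Let $K$ be a bounded probability density that is a nonincreasing function of $|y|$, with $\int|y|^{r+\alpha}K(y)\dd y<\infty$. With $\smin$ from \eqref{eq:sigma} and $n\ge3$,
\[
\sup_{p^*\in\mathcal P}\E\big[\W_r^r(\PP^*,K_{\smin}*\PP_n)\big]^{1/r}\lesssim\ell_n\,n^{-\gamma}.
\]
\end{theorem}

The theorem applies to the Gaussian kernel. Unlike Theorem~3.4 of \citet{kt}, it needs no derivatives of $K$, although it asks for radial monotonicity. The bias is of order $\smin^{1+\alpha/r}$. A nonnegative kernel cannot in general have a bias smaller than $\smin^2$, which explains why $\alpha$ is limited by $r$ in Assumption~\ref{ass}.

\subsection{Flow Matching with parameterized vector field}

Let $\mathsf{NN}(L,S,\Gamma,V)$ be the set of feedforward ReLU networks $v\colon[0,1]\times\R^d\to\R^d$ with at most $L$ hidden layers and $S$ nonzero weights, such that every $v_t$ is $\Gamma$-Lipschitz and $|v|\le V$. This is the class of \citet{kt} with an added bound on the output. Put
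\[
\lambda=\big\lceil n^{1+\frac{2r+1}{q-r}}\big\rceil,\qquad k=\big\lceil9d+8r+(d+2)(2d+4r+10)\big\rceil .
\]
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Grant Assumption~\ref{ass} and take $\smin$ from \eqref{eq:sigma}. Let $\hat v$ satisfy \eqref{eq:erm} with $\varepsilon=\lambda^{-k}/2$ and $\mathcal N=\mathsf{NN}(L,S,\Gamma,V)$, where
\[
L\ge L_0,\qquad S\ge\lambda^{(k+1)(d+1)},\qquad\Gamma=\lambda^6,\qquad V=3\sqrt d\,n\lambda,
\]
and $L_0$ depends only on $d$. Then, for all sufficiently large $n$,
\[
\sup_{p^*\in\mathcal P(\alpha,q,\Lambda)}\E\big[\W_r^r(\PP^*,\PP^{\hat\psi_1(Z)})\big]^{1/r}\lesssim\ell_n\,n^{-\gamma}.
\]
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item For $r=1$ and $d\ge3$, the rate is
\[
n^{-\frac{1+\alpha}{2\alpha+d}}\ \text{ if }q>d,\qquad n^{-\frac{1+\alpha}{d+\alpha+\alpha d/q}}\ \text{ if }\tfrac d{d-1}<q<d,\qquad n^{-(1-\frac1q)}\ \text{ if }q<\tfrac d{d-1}.
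\]
For $d=2$ and $q=\infty$ we recover \eqref{eq:kt}. Some logarithmic factor is unavoidable in that case \citep{park}.
\item For $r=2$, $\alpha<2$ and $d>4+\alpha$, the rate is
\[
n^{-\frac{1+\alpha/2}{d+\alpha+\alpha d/q}}\ \text{ if }q>\tfrac{2d}{d-2},\qquad n^{-(\frac12-\frac1q)}\ \text{ if }q<\tfrac{2d}{d-2}.
\]
\item The level $\smin$ is the same for all $r\ge2$. If $q\le d$, it is the same for all $r\ge1$.
\item The depth is constant and a polynomial number of weights suffices. We have not tried to optimize the degree, which is large. As in \citet{kt}, the tuning uses the parameters of the class, the ODE is solved exactly, and we do not analyze an algorithm for \eqref{eq:erm}.
\end{enumerate}
\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Grant Assumption~\ref{ass}. There is $\Lambda_0=\Lambda_0(d,\alpha)$ such that the following holds for $\Lambda\ge\Lambda_0$ and all large $n$.
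\begin{enumerate}
\item[(i)] Every estimator $\hat\PP$ satisfies $\sup_{p^*\in\mathcal P}\E[\W_r(\PP^*,\hat\PP)]\gtrsim n^{-\gamma_*}$, where
\[
\gamma_*=\min\Big\{\frac{1+\alpha}{2\alpha+d},\ \frac{1+\alpha/r}{d+\alpha+\alpha d/q},\ \frac1{2r},\ \frac1r-\frac1q\Big\}.
\]
\item[(ii)] The Gaussian KDE satisfies $\inf_{\sigma>0}\sup_{p^*\in\mathcal P}\E[\W_r(\PP^*,\varphi_\sigma*\PP_n)]\gtrsim n^{-\gamma}$.
\end{enumerate}
\end{theorem}

If $r=1$ or $2/r\le1+d/q$, then $\gamma_1$ is one of the first two numbers in (i), and hence $\gamma=\gamma_*$. This covers all $r\ge2$, and all $r\ge1$ when $q\le d$. In these cases Flow Matching is minimax optimal, up to a constant for noncritical parameters and up to $\log^2n$ otherwise. For $1<r<2$ and $q>dr/(2-r)$, the two exponents can differ. By (ii), no deterministic bandwidth closes this gap.

\section{Proofs}\label{sec:proofs}

For a field $F$ and a function $\eta\ge0$, put $\mathsf A(F,\eta)=\int|F|^r\eta^{1-r}\dd x$. The integrand is zero where $F=0$, and it equals $|F|$ if $r=1$. The functional $\mathsf A$ is positively homogeneous in $(F,\eta)$. By H\"older's inequality it is also countably subadditive.

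We use the following form of the Benamou--Brenier bound. If $\mu_0,\mu_1\ge\eta$ are probability densities with finite $r$-th moments and $\mu_0-\mu_1=\dv F$ with $F\in L_1$, then
\begin{equation}\label{eq:bb}
\W_r^r(\mu_0,\mu_1)\le\mathsf A(F,\eta).
\end{equation}
For $r>1$, this is \citet[Theorem~8.3.1]{ags} for the curve $\mu_t=(1-t)\mu_0+t\mu_1$ with velocity $F/\mu_t$. For $r=1$, it follows from duality.

We also need a flux between two balls $B=B(a,h)$ and $B'=B(a',h')$. Let $U\sim u_1$ and $Y_t=(1-t)(a+hU)+t(a'+h'U)$. Define $G_{B,B'}(x)\dd x=\int_0^1\E[\dot Y_t\one_{Y_t\in\mathrm dx}]\dd t$. Each $Y_t$ is uniform on a ball of radius at least $h\wedge h'$ inside the convex hull of $B\cup B'$. Hence $G_{B,B'}$ vanishes outside this hull, and
\begin{equation}\label{eq:balls}
u_B-u_{B'}=\dv G_{B,B'},\qquad|G_{B,B'}|\lesssim\frac{|a-a'|+|h-h'|}{(h\wedge h')^d}.
\end{equation}
If $a=a'=0$, this field is odd.

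\subsection{Proofs of Section~\ref{sec:rates}}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
\underline{A single field.} Let $\mu-\nu=\dv F$ with $F\in L_1$. Let $\kappa,\eta\ge0$ have equal mass, with $\kappa\le\mu+\nu$. We claim that
\begin{equation}\label{eq:single}
\W_r^r(\mu,\nu)\le C_r\big(\mathsf T_r(\kappa,\eta)+\mathsf A(F,\eta)\big).
\end{equation}
Assume that the right-hand side is finite, and put $\mu_t=(1-t)\mu+t\nu$. Cover $(0,1)$ by the intervals $[2^{-i-1},2^{-i}]$, $i\ge1$, and their reflections about $1/2$. Let $[t,t']$ be one of these intervals and let $\delta$ be its length. Then $\mu_t,\mu_{t'}\ge\delta(\mu+\nu)\ge\delta\kappa$. Therefore
\[
\tilde\mu_t=\mu_t-\delta\kappa+\delta\eta,\qquad\tilde\mu_{t'}=\mu_{t'}-\delta\kappa+\delta\eta
\]
are probability densities. Both dominate $\delta\eta$, and their difference is $\dv(\delta F)$. By \eqref{eq:bb}, $\W_r^r(\tilde\mu_t,\tilde\mu_{t'})\le\delta\mathsf A(F,\eta)$. Also $\W_r^r(\mu_t,\tilde\mu_t)\le\delta\mathsf T_r(\kappa,\eta)$, and likewise at $t'$. Hence
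\[
\W_r(\mu_t,\mu_{t'})\le\delta^{1/r}\big(2\mathsf T_r(\kappa,\eta)^{1/r}+\mathsf A(F,\eta)^{1/r}\big).
\]
The numbers $\delta^{1/r}$ are summable over the intervals. Since $\mu_t$ converges in $\W_r$ to $\mu$ as $t\to0$ and to $\nu$ as $t\to1$, the claim follows.

\underline{One scale.} Let $b_j$ be the bracket in \eqref{eq:transport}, and put $E_j=\{|f_j|>w_j\,u_{h_j}*\nu\}$. Consider the measure
\[
\frac{|f_j(x)|\one_{E_j}(x)}{u_{h_j}*(\mu+\nu)(x)}\,u_{h_j}(x-y)\,(\mu+\nu)(y)\dd x\dd y .
\]
It lives on $\{|x-y|\le h_j\}$. Its $x$-marginal is $|f_j|\one_{E_j}$, and its $y$-marginal $\kappa_j'$ is at most $C_0(\mu+\nu)$. Set
\[
\kappa_j=\frac{w_j\nu+\kappa_j'}{2C_0},\qquad\eta_j=\frac{w_j\,u_{h_j}*\nu+|f_j|\one_{E_j}}{2C_0}.
\]
These have equal mass, and $\kappa_j\le\mu+\nu$. Moreover,
\[
\mathsf T_r(\kappa_j,\eta_j)\le w_j\W_r^r(\nu,u_{h_j}*\nu)+h_j^r\int_{E_j}|f_j|\le b_j .
\]
Since $2C_0\eta_j\ge\max\{|f_j|,w_j\,u_{h_j}*\nu\}$, we also have $\mathsf A(h_jf_j,\eta_j)\le(2C_0)^{r-1}b_j$.

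\underline{All scales.} If $b_j=0$, then $f_j=0$, and we drop this index. We may assume $0<\sum_ib_i^{1/r}<\infty$. Put $a_j=b_j^{1/r}/\sum_ib_i^{1/r}$, and let $\kappa=\sum_ja_j\kappa_j$, $\eta=\sum_ja_j\eta_j$ and $F=\sum_jh_jf_j$. Then $\kappa\le\mu+\nu$. By subadditivity,
\[
\mathsf T_r(\kappa,\eta)+\mathsf A(F,\eta)\le\sum_j\big(a_j+(2C_0)^{r-1}a_j^{1-r}\big)b_j\le\big(1+(2C_0)^{r-1}\big)\Big(\sum_jb_j^{1/r}\Big)^r .
\]
Now apply \eqref{eq:single}.
\end{proof}

The proof of Theorem~\ref{thm:kde} needs two lemmas, which are proved in Section~\ref{sec:aux}. The first bounds the bias. It also bounds the first term in the bracket of \eqref{eq:transport}.

\begin{lemma}\label{lem:bias}
Under Assumption~\ref{ass}, $\W_r^r(p^*,u_h*p^*)\lesssim h^{r+\alpha}$ for all $p^*\in\mathcal P$ and $h>0$.
\end{lemma}

The second lemma accounts for the tails. Put $s=r\wedge2$, and for $y>0$ and $w\in(0,1]$ let
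\[
\Theta_0(y)=\min\{1,y^{-1/2}\},\qquad\Theta_w(y)=\min\{\Theta_0(y),\,w^{1-s}y^{-s/2}\}.
\]

\begin{lemma}\label{lem:mass}
Let $m\colon\R^d\to[0,\infty)$ and $M\in(0,1]$. If $q<\infty$, assume $\int(1+|x|)^qm\dd x\lesssim M$. If $q=\infty$, assume that $\int m\dd x\lesssim M$ and that $m$ vanishes outside a ball of radius $\lesssim1$. Then
\begin{align}
\int m\,\Theta_0(nm)\dd x&\lesssim\ell_n^{1/2}M\min\{1,(nM)^{-(\beta\wedge\frac12)}\},\label{eq:mass0}\\
\int m\,\Theta_w(nm)\dd x&\lesssim\ell_n^{1/2}M\,w^{1-2\theta}(nM)^{-\theta}\qquad\text{if }q>d\text{ and }w\in(0,1].\label{eq:massw}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:kde}]
Write $\sigma=\smin$. We first treat the kernel $u_\tau$ with $\tau\in(0,1)$. Let $\mu=u_\tau*\PP_n$, $\nu=u_\tau*\PP^*$ and $h_j=2^j\tau$ for $j\ge0$.

\underline{The fields.} For $y\in\R^d$ put
\[
B_j(y)=\begin{cases}B(y,h_j),&h_j<1\vee|y|,\\ B(0,h_j),&h_j\ge1\vee|y|,\end{cases}\qquad G_j(\cdot|y)=G_{B_j(y),B_{j+1}(y)} .
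\]
Both $B_j(y)$ and $B_{j+1}(y)$ lie in $B(y,4h_j)$. So \eqref{eq:balls} gives
\begin{equation}\label{eq:G}
|G_j(x|y)|\lesssim h_j^{1-d}\one_{|x-y|\le4h_j}.
\end{equation}
Define $f_j=(5h_j)^{-1}\int G_j(\cdot|y)\dd(\PP_n-\PP^*)(y)$. If $h_j\ge1\vee|y|$, then $G_j(\cdot|y)=G_j(\cdot|0)$. As $\PP_n-\PP^*$ has total mass zero,
\begin{equation}\label{eq:large}
f_j=\frac1{5h_j}\int_{|y|>h_j}\big(G_j(\cdot|y)-G_j(\cdot|0)\big)\dd(\PP_n-\PP^*)(y)\qquad\text{if }h_j\ge1 .
\end{equation}
For these $j$ we have $\|f_j\|_1\lesssim(\PP_n+\PP^*)(|y|>h_j)$. Hence $\sum_jh_j\|f_j\|_1<\infty$, because $q>1$. Since $B_0(y)=B(y,\tau)$ and $u_{B_j(y)}\to0$ uniformly, telescoping gives $\mu-\nu=\sum_j5h_j\dv f_j$. Finally, $\tau\le h_j$ implies
\begin{equation}\label{eq:dom}
u_{5h_j}*u_\tau\gtrsim h_j^{-d}\one_{B(0,4h_j)}.
\end{equation}
Together with \eqref{eq:G}, this yields $|f_j|\lesssim u_{5h_j}*(\mu+\nu)$.

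Thus Theorem~\ref{thm:transport} applies with the radii $5h_j$. Let $b_j$ be its $j$-th bracket, for deterministic weights $w_j$ chosen below. By Minkowski's inequality,
\begin{equation}\label{eq:mink}
\E[\W_r^r(\mu,\nu)]^{1/r}\lesssim\sum_j\E[b_j]^{1/r}.
\end{equation}

\underline{Scales $h=h_j<1$.} Let $m(x)=\PP^*(B(x,4h))$ and $w=w_j$. By \eqref{eq:G} and \eqref{eq:dom},
\[
\E|f_j|\lesssim h^{-d}m,\qquad\E|f_j|^2\lesssim h^{-2d}m/n,\qquad u_{5h}*\nu\gtrsim h^{-d}m .
\]
The integrand in $b_j$ is at most $|f_j|$. For $w>0$ it is also at most $|f_j|^s(w\,u_{5h}*\nu)^{1-s}$, since $1\le s\le r$. As $s\le2$, Jensen's inequality bounds its expectation by a multiple of $h^{-d}m\,\Theta_w(nm)$. Convolution does not increase $\W_r$, so Lemma~\ref{lem:bias} gives $\W_r^r(\nu,u_{5h}*\nu)\lesssim h^{r+\alpha}$. Therefore
\begin{equation}\label{eq:small}
\E[b_j]\lesssim w\,h^{r+\alpha}+h^{r-d}\int m\,\Theta_w(nm)\dd x .
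\end{equation}
Lemma~\ref{lem:mass} applies to this $m$ with $M=h^d$.

\underline{Scales $h=h_j\ge1$.} Take $w_j=0$, and now let
\[
m(x)=\E\big[\one_{|X_1|>h}\big(\one_{|x-X_1/h|\le4}+\one_{|x|\le4}\big)\big].
\]
By \eqref{eq:G} and \eqref{eq:large}, $\E|f_j(hx)|\lesssim h^{-d}\min\{m(x),\sqrt{m(x)/n}\}$. Hence $\E[b_j]\lesssim h^r\int m\,\Theta_0(nm)\dd x$. If $q<\infty$, then $\int(1+|x|)^qm\dd x\lesssim h^{-q}$, and \eqref{eq:mass0} gives
\begin{equation}\label{eq:big}
\E[b_j]\lesssim\ell_n^{1/2}\,h^{r-q}\min\{1,(nh^{-q})^{-(\beta\wedge\frac12)}\}.
\end{equation}
If $q=\infty$, then $b_j=0$ for $h\ge\Lambda$. The boundedly many scales in $[1,\Lambda)$ have $\E[b_j]\lesssim\ell_n^{1/2}n^{-1/2}=\ell_n^{1/2}n^{-r\gamma_2}$, by \eqref{eq:mass0} with $M=1$. So for $q=\infty$ only the scales $h<1$ remain to be summed.

\underline{Choice of the weights.} We show that $\E[b_j]\lesssim\ell_n^{1/2}c(h_j)$ for an explicit function $c$.

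If $q\le d$, take all $w_j=0$. Here $\theta=\beta\le1/2$ and $q(1-\beta)=d\beta$. So \eqref{eq:mass0}, \eqref{eq:small} and \eqref{eq:big} give
\[
c(h)=\begin{cases}h^r(nh^d)^{-\theta},&h\le n^{1/q},\\ h^{r-q},&h\ge n^{1/q}.\end{cases}
\]
If $q>d$, take $w=\min\{1,(nh^{d+\alpha/\theta})^{-1/2}\}$ at the scales $h<1$. For $h\le\sigma$ we have $w=1$ and $h^\alpha\le(nh^d)^{-\theta}$. For $h\ge\sigma$ we have $w^{1-2\theta}(nh^d)^{-\theta}=wh^\alpha$. So \eqref{eq:massw}, \eqref{eq:small} and \eqref{eq:big} give
\[
c(h)=\begin{cases}h^r(nh^d)^{-\theta},&h\le\sigma,\\ n^{-1/2}h^{r+\alpha-(d+\alpha/\theta)/2},&\sigma\le h\le1,\\ n^{-1/2}h^{r-q/2},&1\le h\le n^{1/q},\\ h^{r-q},&h\ge n^{1/q}.\end{cases}
\]

\underline{Summation.} In both cases $c(\sigma)=\sigma^{r+\alpha}=n^{-r\gamma_1}$, and $c(n^{1/q})=n^{-r\gamma_3}$ if $q<\infty$. In the second case, also $c(1)=n^{-r\gamma_2}$. Between these points $c$ is a multiple of a power of $h$, with an exponent that does not depend on $n$. Beyond $n^{1/q}$ the exponent is negative.

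On a piece of $[\sigma,\infty)$ with nonzero exponent, the sum of the $c(h_j)^{1/r}$ is geometric, and so it is $\lesssim n^{-\gamma}$. On a piece with exponent zero, the two $\gamma_i$ at its endpoints agree, and the sum is $\lesssim n^{-\gamma_i}\log n$. Then either $\gamma_i>\gamma$ or the parameters are critical. For $h\le\sigma$ we have $c(h)=\sigma^{r+\alpha}(h/\sigma)^{r-d\theta}\le n^{-r\gamma}(\sigma/h)^d$, which again gives a geometric sum. Combining \eqref{eq:mink} with Lemma~\ref{lem:bias} for $\W_r(\PP^*,\nu)$, we obtain
\begin{equation}\label{eq:uniform}
\E\big[\W_r^r(\PP^*,u_\tau*\PP_n)\big]\lesssim(\ell_nn^{-\gamma})^r\big(1+(\tau/\sigma)^{r+\alpha}+(\sigma/\tau)^d\big).
\end{equation}
This bound extends to $\tau\ge1$, because then $\W_r^r(u_\tau*\PP_n,u_\sigma*\PP_n)\le(2\tau)^r\le2^r\tau^{r+\alpha}$.

\underline{General kernels.} The superlevel sets of $K$ are centered balls. By the layer cake formula, $K=\int u_\varsigma\,\pi(\mathrm d\varsigma)$ almost everywhere for a probability measure $\pi$ on $(0,\infty)$. It satisfies
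\[
\int\varsigma^{-d}\dd\pi=\vol(B(0,1))\,\|K\|_\infty<\infty,\qquad\int\varsigma^{r+\alpha}\dd\pi\asymp\int|y|^{r+\alpha}K(y)\dd y<\infty .
\]
By convexity, $\W_r^r(\PP^*,K_\sigma*\PP_n)\le\int\W_r^r(\PP^*,u_{\varsigma\sigma}*\PP_n)\,\pi(\mathrm d\varsigma)$. Integrating \eqref{eq:uniform} completes the proof.
\end{proof}

To pass from the KDE to the network, we use two more lemmas, also proved in Section~\ref{sec:aux}. In both, the parameters are those of Theorem~\ref{thm:main}, $n$ is large, and $\max_i|X_i|\le\lambda$.

\begin{lemma}\label{lem:approx}
There is $\tilde v\in\mathcal N$ with $\mathcal E(\tilde v)\le\lambda^{-k}/2$.
\end{lemma}

\begin{lemma}\label{lem:stab}
If $v\in\mathcal N$ has flow $\psi$ and $\mathcal E(v)\le\lambda^{-k}$, then $\E_Z|\psi_1(Z)-\psi^n_1(Z)|^r\lesssim\lambda^{-r}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\max_i|X_i|\le\lambda$. Then \eqref{eq:excess}, \eqref{eq:erm} and Lemma~\ref{lem:approx} give $\mathcal E(\hat v)\le\lambda^{-k}$. By Lemma~\ref{lem:stab},
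\[
\W_r(\PP^*,\PP^{\hat\psi_1(Z)})\le\W_r(\PP^*,\varphi_{\smin}*\PP_n)+C/\lambda .
\]
For $q=\infty$ and large $n$, this event has probability one. For $q<\infty$, its complement has probability at most $n\Lambda^q\lambda^{-q}$. We always have $|\hat\psi_1(z)-z|\le V$, and hence $\W_r(\PP^*,\PP^{\hat\psi_1(Z)})\lesssim n\lambda$. So the complement contributes $\lesssim n^{1+r}\lambda^{r-q}\le n^{-r}$ to the $r$-th moment. As $\lambda\ge n$ and $\gamma\le1/2$, Theorem~\ref{thm:kde} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's lemma \citep[Theorem~2.12]{tsybakov} in the following form. Let $p_\omega\in\mathcal P$ for $\omega\in\{-1,1\}^N$, and let $d_H$ be the Hamming distance. Suppose that $\W_r(p_\omega,p_{\omega'})\gtrsim\delta\,d_H(\omega,\omega')/N$ for all pairs. Suppose also that the squared Hellinger distance is $\lesssim1/n$ when $d_H(\omega,\omega')=1$. Then the minimax risk is $\gtrsim\delta$ for large $n$. The two families below follow the compactly supported constructions of \citet{nwb}, with the first one spread over a growing cube.

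For $R\ge1$ and $0<h\le R$, consider the $N=\lfloor R/h\rfloor^d$ cubes of side $h$ in $[R,2R]^d$ that belong to the grid with corner $(R,\dots,R)$. We index them by their centers $z$.

\underline{Separated bumps.} Let $\zeta$ be a smooth density supported in $B(0,1/8)$, and let $e_1$ be the first unit vector. For $m,\epsilon\in[0,1]$ put
\begin{equation}\label{eq:bumps}
p_\omega=(1-m)\zeta+\frac m{2N}\sum_z\sum_\pm(1\pm\epsilon\omega_z)\,\zeta_h\big(\cdot-z\mp\tfrac h4e_1\big).
\end{equation}
By scaling, $\|\Delta_y^{\lceil\alpha\rceil}\zeta_h\|_1\le C(d,\alpha)(|y|/h)^\alpha$. Hence $p_\omega\in\mathcal P$ for $\Lambda\ge\Lambda_0$, provided that $m\le h^\alpha$ and $Rm^{1/q}\le1$. For neighboring $\omega$, the squared Hellinger distance is at most $2m\epsilon^2/N$.

The supports of the bumps are at least $h/4$ apart. Each cube with $\omega_z\ne\omega'_z$ contains a bump that must export the mass $m\epsilon/N$. Therefore
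\[
\W_r(p_\omega,p_{\omega'})\ge\frac h4\Big(m\epsilon\,\frac{d_H(\omega,\omega')}N\Big)^{1/r}\ge\frac h4(m\epsilon)^{1/r}\,\frac{d_H(\omega,\omega')}N .
\]
So the risk is $\gtrsim h(m\epsilon)^{1/r}$ if in addition $nm\epsilon^2(h/R)^d\le1$. The following choices meet all conditions:
\[
\begin{array}{cccc|c}
h&m&R&\epsilon&h(m\epsilon)^{1/r}\\\hline
n^{-1/(d+\alpha+\alpha d/q)}&h^\alpha&h^{-\alpha/q}&1&n^{-(1+\alpha/r)/(d+\alpha+\alpha d/q)}\\
1&1&1&n^{-1/2}&n^{-1/(2r)}\\
n^{1/q}&1/n&n^{1/q}&1&n^{-(1/r-1/q)}
\end{array}
\]

\underline{Perturbations of a flat density.} Let $R=1$. Let $p_0$ be a smooth, compactly supported density that equals a constant $c_0>0$ on $[1,2]^d$. Let $\chi\ne0$ be smooth, $1$-Lipschitz and supported in $B(0,1/4)$, with $\int\chi=0$ and $|\chi|\le c_0/2$. Put $\chi^z=h\chi((\cdot-z)/h)$. Every combination of the $\chi^z$ with coefficients in $[-1,1]$ is $1$-Lipschitz.

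Take $h=n^{-1/(2\alpha+d)}$ and $p_\omega=p_0+h^{\alpha-1}\sum_z\omega_z\chi^z$. The derivatives of order $i\le2$ of the perturbation have $L_1$ norm at most $C(d)h^{\alpha-i}$. So its differences of order $\lceil\alpha\rceil$ have $L_1$ norm at most a multiple of $h^\alpha\min\{1,|y|/h\}^{\lceil\alpha\rceil}\le|y|^\alpha$, and $p_\omega\in\mathcal P$. Neighbors have squared Hellinger distance $\lesssim h^{2\alpha+d}=1/n$. Testing against $\frac12\sum_z(\omega_z-\omega_z')\chi^z$ gives $\W_r\ge\W_1\gtrsim h^{1+\alpha}d_H(\omega,\omega')/N$. This proves (i).

\underline{Part (ii).} By (i), it remains to prove the lower bound $n^{-\gamma_1}$ when $\theta=r/2$. In this case $r\le2$. Put $R=1$ and $h=n^{-1/(d+2\alpha/r)}$, so that $n^{-\gamma_1}=h^{1+\alpha/r}=h^{1-d/2}n^{-1/2}$. Let $c_1>0$ be a small constant.

If $\sigma\le c_1h$, take $p^*=p_0$ and let $\xi_{z,i}=(\varphi_\sigma*\chi^z)(X_i)$. Since $\int\chi^zp_0=0$, duality gives
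\[
\W_1(\PP^*,\varphi_\sigma*\PP_n)\ge\sum_z|\bar\xi_z|,\qquad\bar\xi_z=\frac1n\sum_i\xi_{z,i}.
\]
We have $|\xi_{z,i}|\lesssim h$ and $\|\varphi_\sigma*\chi^z-\chi^z\|_2\lesssim\sigma h^{d/2}$. So $\operatorname{Var}(\xi_{z,i})\asymp h^{d+2}$ if $c_1$ is small enough. As $nh^d\ge1$, the fourth central moment of $\bar\xi_z$ is $\lesssim\operatorname{Var}(\bar\xi_z)^2$. By H\"older's inequality, $2\E|\bar\xi_z|\ge\E|\bar\xi_z-\E\bar\xi_z|\gtrsim h^{1+d/2}n^{-1/2}$. Summing over the $N\asymp h^{-d}$ cubes gives the claim.

If $\sigma>c_1h$, take $p^*$ from \eqref{eq:bumps} with $m=h^\alpha$ and $\epsilon=0$. The set
\[
H=\{x: x_1\ge1,\ \operatorname{dist}(x_1,1+\tfrac h2\mathbb Z)\le h/16\}
\]
has distance at least $h/16$ from the support of $p^*$. It occupies a quarter of each period in $x_1$. So for $y\in[1,2]^d$, monotonicity of the Gaussian density gives $\PP(y+\sigma Z\in H)\ge\frac14\PP(\sigma Z_1\ge h)\gtrsim1$. Hence $\W_r^r(\PP^*,\varphi_\sigma*\PP_n)\gtrsim h^r\,\PP_n([1,2]^d)$. Since $nm\to\infty$, the last factor is at least $m/2$ with probability tending to one. This gives the lower bound $h^{1+\alpha/r}$.
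\end{proof}

\subsection{Auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $g=G_{B(0,1/2),B(0,1)}$. This field is bounded, odd and supported in $B(0,1)$. Put $\rho_h=u_h*p^*$ and $a_h=g_h*p^*$, where $g_h=h^{-d}g(\cdot/h)$. Then $\rho_{h/2}-\rho_h=h\dv a_h$ and $|a_h|\lesssim\rho_h$. Inequality \eqref{eq:single} with $\kappa=\eta=\rho_h$ gives
\[
\W_r^r(\rho_{h/2},\rho_h)\lesssim h^r\mathsf A(a_h,\rho_h).
\]
It suffices to show $\mathsf A(a_h,\rho_h)\lesssim h^\alpha$. The lemma then follows from the triangle inequality along $h,h/2,h/4,\dots$

If $\alpha\le1$, then $\int g=0$ gives
\[
\mathsf A(a_h,\rho_h)\lesssim\|a_h\|_1\le\int|g_h(y)|\,\|\Delta_{-y}p^*\|_1\dd y\lesssim h^\alpha .
\]

Now let $1<\alpha\le2$ and $\alpha<r$. We use the principle behind Glaeser's inequality, that a nonnegative smooth function has a small slope where it is small. For every $H>0$, the symmetry of $u_H$ and the identity $\int g=0$ give
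\[
\rho_H-p^*=\frac12\int u_H(y)\,\Delta_y^2p^*(\cdot-y)\dd y,\qquad a_{2H}-2a_H=\int g_H(y)\,\Delta_{-y}^2p^*\dd y .
\]
Both have $L_1$ norm $\lesssim H^\alpha$. Since $\alpha<r$, the function
\[
D=\sum_{i\ge0}2^{-ir}\big(|\rho_{2^{i+1}h}-\rho_{2^ih}|+|a_{2^{i+1}h}-2a_{2^ih}|\big)
\]
satisfies $\|D\|_1\lesssim h^\alpha$. For every integer $I\ge0$,
\[
a_h=2^{-I}a_{2^Ih}-\sum_{i<I}2^{-i-1}(a_{2^{i+1}h}-2a_{2^ih}),\qquad|a_{2^Ih}|\lesssim\rho_{2^Ih}\le\rho_h+2^{Ir}D .
\]
Hence $|a_h|\lesssim2^{-I}\rho_h+2^{I(r-1)}D$ pointwise. Where $0<D\le\rho_h$, choose $2^I\asymp(\rho_h/D)^{1/r}$. Where $D=0$, let $I\to\infty$. In both cases $|a_h|^r\lesssim\rho_h^{r-1}D$. Where $D>\rho_h$, the same bound follows from $|a_h|\lesssim\rho_h$. Thus $\mathsf A(a_h,\rho_h)\lesssim\|D\|_1\lesssim h^\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Both integrals are $\lesssim M$, because $\Theta_w\le1$. If $q=\infty$, Jensen's inequality gives $\int_{m>0}m(nm)^{-a}\lesssim M(nM)^{-a}$ for $a\in(0,1]$. Taking $a=1/2$ and $a=s/2=\theta$ proves both bounds.

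Let $q<\infty$. For $t,R>0$ we have $\int m\one_{m\le t}\lesssim tR^d+MR^{-q}$. With $R=(M/t)^{1/(q+d)}$ this gives $\int m\one_{m\le t}\lesssim M\min\{1,(t/M)^\beta\}$. For $w\in[0,1]$, the function $\Theta_w$ equals $1$ on $(0,1]$, decreases to zero, and satisfies $|\Theta_w'(y)|\le\Theta_w(y)/y$ almost everywhere. By Fubini's theorem, with $N=nM$,
\begin{equation}\label{eq:layer}
\int m\,\Theta_w(nm)\dd x\lesssim M\int_1^\infty\min\{1,(y/N)^\beta\}\,\Theta_w(y)\frac{\mathrm dy}y .
\end{equation}
For fixed $a>0$, direct integration gives
\begin{equation}\label{eq:int}
\int_1^\infty\min\{1,(y/N)^\beta\}\,y^{-a}\frac{\mathrm dy}y\lesssim N^{-(a\wedge\beta)}\big(1+\one_{a=\beta}\log(e+N)\big).
\end{equation}
Since $N\le n$, the choice $a=1/2$ proves \eqref{eq:mass0}.

For \eqref{eq:massw}, note that $1/2<\beta<1$. If $\beta\ge s/2$, then $s=r$ and $\theta=s/2$. We use $\Theta_w(y)\le w^{1-s}y^{-s/2}$ and \eqref{eq:int} with $a=s/2$. If $\beta<s/2$, then $\theta=\beta$, and the integral on the right of \eqref{eq:layer} is at most
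\[
N^{-\beta}\Big(\int_0^{w^{-2}}y^{\beta-1/2}\frac{\mathrm dy}y+w^{1-s}\int_{w^{-2}}^\infty y^{\beta-s/2}\frac{\mathrm dy}y\Big)\lesssim N^{-\beta}w^{1-2\beta}.\qedhere
\]
\end{proof}

For the last two proofs, note that $\sigma_t\ge\smin\ge1/n\ge1/\lambda$. Differentiating \eqref{eq:vn} gives
\begin{equation}\label{eq:jac}
D_xv^n_t=-\frac{1-\smin}{\sigma_t}I_d+\frac t{\sigma_t^3}\Sigma_t .
\end{equation}
Likewise, $D_x^2v^n_t$ is $t^2\sigma_t^{-5}$ times the third central moment of the law that defines $\bar X_t$. Since $|X_i|\le\lambda$, on all of $\R^d$ we have
\begin{equation}\label{eq:vbounds}
|v^n_t(x)|\le n(\lambda+|x|),\qquad\|D_xv^n_t\|\le2\lambda^5,\qquad\|D^2_xv^n_t\|\le8\lambda^8 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $Q=[0,1]\times[-2\lambda,2\lambda]^d$. On $Q$, the time derivatives of the exponents $-|x-tX_i|^2/(2\sigma_t^2)$ are $\lesssim\lambda^5$ in absolute value. So $|\partial_t\bar X_t|\lesssim\lambda^6$, and $v^n$ is Lipschitz on $Q$ with constant $\lesssim\lambda^7$.

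Interpolate $v^n$ piecewise linearly on the Kuhn triangulation of the grid of mesh $\lambda^{-k}$ in $Q$. Let $\tilde v$ be this interpolant, evaluated after clipping each coordinate of $x$ to $[-2\lambda,2\lambda]$. As in \citet{yarotsky}, the nodal basis functions are shifts and dilations of
\[
\xi\mapsto\big(1+\min\{0,\xi_1,\dots,\xi_{d+1}\}-\max\{0,\xi_1,\dots,\xi_{d+1}\}\big)_+ .
\]
This function and the clipping are ReLU networks whose size depends only on $d$. So $\tilde v$ is a ReLU network of depth $L_0(d)$ with $\lesssim\lambda^{(k+1)(d+1)-1}$ nonzero weights.

The values of $\tilde v$ are convex combinations of values of $v^n$ on $Q$, so $|\tilde v|\le V$. Its nonzero spatial partial derivatives are difference quotients of $v^n$ along spatial grid edges. So $\tilde v_t$ is Lipschitz with constant $2\sqrt d\,\lambda^5\le\Gamma$. Hence $\tilde v\in\mathcal N$.

On $Q$ we have $|\tilde v-v^n|\lesssim\lambda^{7-k}$. The point $(t,tX_i+\sigma_tZ)$ leaves $Q$ only if $|Z|>\lambda$. By \eqref{eq:vbounds},
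\[
\mathcal E(\tilde v)\lesssim\lambda^{14-2k}+\E\big[\lambda^2(\lambda+|Z|)^2\one_{|Z|>\lambda}\big].
\]
As $k>14$, we get $\mathcal E(\tilde v)\le\lambda^{-k}/2$ for large $n$.
\end{proof}

The next proof avoids the exponential of a global Lipschitz constant. It integrates the trace of the posterior covariance along a single trajectory and identifies the result with a Jacobian determinant. A related integration appears in Appendix~H.1 of the preprint \emph{Score accuracy and the query complexity of diffusion sampling} (arXiv:2612.27482). A lower bound on the design density is also used by \citet{anand} to pass from mean square errors to pointwise errors.

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
\underline{Typical trajectories.} Write $x_t=\psi^n_t(z)$. As in \citet{kt}, we use $\frac{\mathrm d}{\mathrm dt}(x_t/\sigma_t)=\bar X_t(x_t)/\sigma_t^2$ and $\int_0^t\sigma_u^{-2}\dd u=t/\sigma_t$. They give $|x_t-\sigma_tz|\le\lambda$. Put
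\[
\varkappa_t=\frac t{\sigma_t^3}\operatorname{tr}\Sigma_t(x_t)\ge0,\qquad J(z)=\exp\int_0^1\varkappa_t\dd t .
\]
By \eqref{eq:jac} and Liouville's formula, $\det D\psi^n_t(z)=\sigma_t^d\exp\int_0^t\varkappa_u\dd u$. The change of variables formula now gives
\[
p^n_t(x_t)\ge\frac{\varphi(z)}{J(z)},\qquad\int_{B(0,\lambda)}J(z)\dd z=\smin^{-d}\vol\big(\psi^n_1(B(0,\lambda))\big)\lesssim\lambda^{2d}.
\]
Define
\[
\mathcal Z=\{z\in B(0,\lambda):\varphi(z)\ge\lambda^{-d-4r},\ J(z)\le\lambda^{2d+4r}\}.
\]
The first condition removes Gaussian mass $\lesssim\lambda^{-4r}$ from $B(0,\lambda)$, because this ball has volume $\lesssim\lambda^d$. So does the second, by Markov's inequality. Fix $z\in\mathcal Z$.

\underline{The error near the trajectory.} For $|x|\le3\lambda$ we have $|\nabla\log p^n_t(x)|=|x-t\bar X_t(x)|/\sigma_t^2\le4\lambda^3$. Since $|x_t|\le2\lambda$, it follows that $p^n_t\gtrsim\lambda^{-3d-8r}$ on $B(x_t,\lambda^{-3})$.

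Let $|y-x_t|\le\lambda^{-9}$ and $\epsilon=|v_t(y)-v^n_t(y)|$. Then $\epsilon\le\lambda^3$, by \eqref{eq:vbounds} and $|v|\le V$. The function $v_t-v^n_t$ is $2\lambda^6$-Lipschitz. So its norm is at least $\epsilon/2$ on the ball $B(y,\epsilon\lambda^{-6}/4)$, which lies in $B(x_t,\lambda^{-3})$. Therefore $\mathcal E_t(v)\gtrsim\epsilon^{d+2}\lambda^{-9d-8r}$. In other words,
\[
\sup_{B(x_t,\lambda^{-9})}|v_t-v^n_t|\le\epsilon_t\coloneqq C\big(\lambda^{9d+8r}\mathcal E_t(v)\big)^{1/(d+2)}.
\]
By Jensen's inequality and the choice of $k$, $\int_0^1\epsilon_t\dd t\lesssim\lambda^{-2d-4r-10}$.

\underline{Propagation of the error.} Let $\delta_t=|\psi_t(z)-x_t|$. Since $\Sigma_t$ is positive semidefinite, \eqref{eq:jac} gives $D_xv^n_t(x_t)\preceq\varkappa_tI_d$. As long as $\delta_t\le\lambda^{-9}$, Taylor's formula and \eqref{eq:vbounds} yield, for almost every $t$,
\[
\dot\delta_t\le\varkappa_t\delta_t+4\lambda^8\delta_t^2+\epsilon_t\le(\varkappa_t+1)\delta_t+\epsilon_t .
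\]
By Gr\"onwall's lemma, $\delta_t\le eJ(z)\int_0^1\epsilon_u\dd u\lesssim\lambda^{-10}$ up to the first time at which $\delta_t=\lambda^{-9}$. For large $n$ there is therefore no such time, and $\delta_1\le\lambda^{-9}$.

For arbitrary $z$, we have $\delta_1\le V+\lambda+|z|\le\lambda^3+|z|$. Altogether,
\[
\E_Z|\psi_1(Z)-\psi^n_1(Z)|^r\lesssim\lambda^{-9r}+\lambda^{3r}\lambda^{-4r}+\E\big[(\lambda^3+|Z|)^r\one_{|Z|>\lambda}\big]\lesssim\lambda^{-r}.\qedhere
\]
\end{proof}

\end{document}
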